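# The Minimax Price of Adaptive Thresholding in Dynamic Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a static covariance matrix, Cai and Liu (2011) showed that entry-adaptive thresholding keeps the usual rate of convergence over a variance-weighted sparsity class. Chen and Leng (2016) asked for a dynamic version of this rule and named smoothing bias as the obstacle. We determine what the obstacle costs. Suppose that the covariance matrix has two derivatives bounded in the spectral norm, and that the standardized variables are sub-Gaussian, with smooth means and with conditional variances bounded below. Let $p\ge n^{\nu}$ for some $\nu>2$, and let $\log p=o(n)$. Over weighted $\ell_q$ balls of fixed radius, the minimax rate in the spectral norm is then $(\log p/n)^{2(1-q)/(6-q)}$. For exactly sparse matrices the exponent falls from $2/5$ to $1/3$, so the effective sample size is $n^{2/3}$ rather than $n^{4/5}$, up to powers of $\log p$. The lower bound holds even for Gaussian data with known means and variances, and adaptive thresholding of an undersmoothed estimator attains it. We also cover growing radii and every integer order of smoothness.

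**Key Words:** *Adaptive thresholding; Dynamic covariance; Hadamard product; Minimax lower bound; Random graph; Sparsity; Spectral norm.*

## 1 Introduction

Variables recorded on the same system can differ in scale by orders of magnitude. For a static covariance matrix $\Sigma=(\sigma_{jk})$, this causes no loss in rate. When the variances are bounded and $\max_j\sum_k|\sigma_{jk}|^q\le c_0$, thresholding has spectral norm error of order $c_0(\log p/n)^{(1-q)/2}$ (Bickel and Levina, 2008; Rothman et al., 2009). Cai and Zhou (2012) proved matching lower bounds. By giving each entry its own threshold, Cai and Liu (2011) obtained the same rate under the weaker requirement

$$\max_j\sum_{k=1}^p(\sigma_{jj}\sigma_{kk})^{(1-q)/2}|\sigma_{jk}|^q\le c_0,\qquad 0\le q<1. \tag{1}$$

Here $0^0=0$. Under (1), variables of small variance may be correlated with many others.

Chen and Leng (2016) let the covariance matrix depend on an index $u$, such as time. They smoothed and then thresholded, and obtained the uniform rate $c_0(\log p/n^{4/5})^{(1-q)/2}$ over the unweighted class. Related estimators are studied by Zhou et al. (2010), Chen et al. (2013) and Chen et al. (2019). Lu et al. (2018) give minimax results for time-varying inverse correlation matrices. Adaptive thresholds have been developed for samples of curves by Fang et al. (2024), and for the static covariance matrix of a time series by Zhang and Gao (2026). We know of no lower bound in this literature that separates the weighted class from the unweighted one.

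In their Section 5, Chen and Leng ask for a dynamic version of the Cai–Liu rule, and observe that the smoothed matrix is biased. The difficulty is serious. For two variables of small variance, the bias can be as large as the product of their standard deviations, and hence far above the adaptive threshold.

We show that no estimator avoids a loss, and we find its exact order. Suppose that $\Sigma(u)$ satisfies (1) at every $u$ and has $\beta$ derivatives bounded in the spectral norm. The natural guess for the rate is

$$r_n=c_0\Big(\frac{\log p}{n}\Big)^{\beta(1-q)/(2\beta+1)},$$

which for $\beta=2$ is the rate of Chen and Leng up to a power of $\log p$. Assume the regularity conditions of Section 3, and let $p\ge n^\nu$ with $\nu>2$, $\log p=o(n)$, $c_0\ge1$ and $r_n\le1$. We prove that the minimax rate is instead

$$\epsilon_n=r_n^{(2\beta+1)/(2\beta+2-q)}. \tag{2}$$

For $\beta=2$ and $q=0$, this is $r_n^{5/6}=c_0^{5/6}(\log p/n)^{1/3}$. For general $\beta$ and $q=0$, the exponent of $\log p/n$ is $\beta/(2\beta+2)$, the classical exponent for smoothness $\beta/2$. Thus exactly half of the derivatives are lost.

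Positive semidefiniteness is decisive in both directions. In the upper bound, it limits how much thresholding can amplify the bias, through an inequality of Schur (1911). In the lower bound, it limits the degree of the random graphs in which we hide a rank-one matrix. These two limits coincide.

Section 2 describes the estimator, and Section 3 states the results. Section 4 constructs the least favourable models, and Section 5 lists the questions left open. Proofs are in the Appendix.

## 2 The Model and Methodology

Let $(U_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(U,Y)\in[0,1]\times\mathbb R^p$. The target is $\Sigma(u)=(\sigma_{jk}(u))=\mathrm{Cov}(Y\mid U=u)$. Write $\tau_j^2=\mathrm{Var}(Y_j)>0$, and let $X_j=(Y_j-EY_j)/\tau_j$ be the standardized variables. We use $\|\cdot\|$ for the spectral norm, $\circ$ for the entrywise product, and $J$ for the $p\times p$ matrix of ones.

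Fix an integer $\beta\ge1$. Take a bandwidth $h$ with $1/h$ an integer, and divide $[0,1]$ into bins of length $h$. Let $W_i(u)$ be the weight of observation $i$ in the least squares polynomial fit of degree $\beta-1$ on the bin containing $u$, evaluated at $u$. Set the weights to zero if the fit is not unique. The smoothed covariance matrix is

$$\tilde\Sigma(u)=\sum_{i}W_i(u)Y_iY_i^T-\Big\{\sum_iW_i(u)Y_i\Big\}\Big\{\sum_iW_i(u)Y_i\Big\}^T .$$

This is the pilot estimator of Chen and Leng, with polynomial weights in place of local constant ones.

Let $\hat\tau_j^2=n^{-1}\sum_i(Y_{ij}-\bar Y_j)^2$. Let $s_t$ be a thresholding rule with $s_t(z)=0$ for $|z|\le t$ and $|s_t(z)-z|\le t$ for all $z$, as in Rothman et al. (2009). The adaptive estimator $\hat\Sigma_{h,\lambda}(u)$ has entries

$$s_{t_{jk}}\big(\tilde\sigma_{jk}(u)\big),\qquad t_{jk}=\lambda\hat\tau_j\hat\tau_k. \tag{3}$$

Cai and Liu scale their thresholds by the standard deviation of a product of two centred variables. For jointly Gaussian variables, that quantity lies between $\tau_j\tau_k$ and $\sqrt2\tau_j\tau_k$.

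## 3 Theory

The constants $\beta$, $q\in[0,1)$, $K\ge3$ and $L>0$ are fixed, while $p$ and $c_0$ may depend on $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $p$ or $c_0$.

**Regularity Conditions:**

(a) The density of $U$ lies between $1/K$ and $K$ on $[0,1]$.

(b) For all $j$ and $u$, $E\{\exp(X_j^2/K)\mid U=u\}\le2$ and $\mathrm{Var}(X_j\mid U=u)\ge1/K$. The function $\mu_j(u)=E(X_j\mid U=u)$ and its first $\beta$ derivatives are continuous and bounded by $K$ in absolute value.

(c) The matrix $\Sigma(u)$ satisfies (1) for every $u$.

(d) The function $\Sigma(\cdot)$ is $\beta$ times continuously differentiable, and $\|\Sigma^{(l)}(u)\|\le L$ for all $u$ and $1\le l\le\beta$.

Let $\mathcal P$ be the set of distributions satisfying (a)–(d). Condition (b) allows each variance to change with $u$ by a bounded factor, and places no restriction on the ratios $\tau_j/\tau_k$. Condition (d) says that the conditional variance of every unit linear combination of $Y$ is smooth. It is stronger than smoothness of the entries, and Proposition 3 shows that entrywise smoothness would not suffice.

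We work in the regime

$$n\to\infty,\qquad p\ge n,\qquad \log p/n\to0,\qquad c_0\ge1,\qquad r_n\le1. \tag{4}$$

Define

$$\lambda_n=\big\{c_0^{-1}(\log p/n)^{\beta}\big\}^{1/(2\beta+2-q)},\qquad h_n=\frac{\log p}{n\lambda_n^2}.$$

Direct calculation gives

$$\epsilon_n=c_0\lambda_n^{1-q},\qquad h_n^\beta=\epsilon_n\lambda_n,\qquad nh_n\lambda_n^2=\log p. \tag{5}$$

Under (4), we have $\epsilon_n\le1$, $\lambda_n\to0$ and $h_n\to0$.

**Theorem 1.** *[Lower bound] Assume (4), and let $p\ge n^\nu$ for a fixed $\nu>2$. There is $c>0$, depending only on $\beta$, $L$ and $\nu$, such that for every $u_0\in[0,1]$,*

$$\inf_{\hat\Sigma}\ \sup_{P\in\mathcal P}P\big(\|\hat\Sigma(u_0)-\Sigma(u_0)\|\ge c\,\epsilon_n\big)\to1,$$

*where the infimum is over all estimators. This remains true if $U$ is uniform and $Y$ is conditionally Gaussian with mean zero and known constant variances.*

The models used in the proof meet the design, smoothness and tail conditions of Chen and Leng. Only the sparsity class has changed. Their rate therefore cannot be extended to the class (1). For example, when $\beta=2$, $p=n^3$ and $c_0$ is fixed, $\epsilon_n$ exceeds that rate by a power of $n$ for every $q<1$.

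**Theorem 2.** *[Uniform upper bound for adaptive thresholding] There are constants $c$, $C$ and $M$, depending only on $\beta$ and $K$, with the following property. Suppose that $p\ge n\ge2$, $\log p\le c\,nh$ and*

$$\lambda\ge M\Big(\sqrt{\frac{\log p}{nh}}+h^\beta\Big).$$

*Then for every $P\in\mathcal P$, with probability at least $1-C/p$,*

$$\sup_{u\in[0,1]}\|\hat\Sigma_{h,\lambda}(u)-\Sigma(u)\|\le C\Big(c_0\lambda^{1-q}+\frac{Lh^\beta}{\lambda}\Big). \tag{6}$$

*In particular, under (4), the choice $h=1/\lceil1/h_n\rceil$ and $\lambda=3M\lambda_n$ gives an error of order $O_p(\epsilon_n)$, uniformly over $\mathcal P$.*

Under the assumptions of Theorem 1, the two theorems identify $\epsilon_n$ as the minimax rate, both at a point and uniformly in $u$. For $\beta=2$, $q=0$ and fixed $c_0$, the bandwidth is of order $(\log p/n)^{1/3}$. The effective sample size $nh$ is then of order $n^{2/3}(\log p)^{1/3}$.

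**Remark 1.** The smoother has bias of order $h^\beta$ in the spectral norm. The second term of (6) says that thresholding amplifies this bias by a factor of at most $C/\lambda$, however large $p$ is and however small the variances are. The proof does not require the bias of individual entries to lie below their thresholds.

**Remark 2.** Suppose that (d) is replaced by $|\sigma_{jk}^{(\beta)}(u)|\le L\tau_j\tau_k$, so that the standardized covariances are smooth. Then the bias of every entry can be absorbed into its threshold. The proof of Theorem 2, with $b=0$ in (12) and a larger $M$, gives (6) without its second term. Taking $h\asymp(\log p/n)^{1/(2\beta+1)}$ gives the rate $r_n$. The loss in (2) thus comes from variables of small variance whose correlations change quickly.

The next result shows that two other features of the unweighted theory do not carry over to (1). These are the sufficiency of entrywise smoothness, and the ability to estimate all zero entries as zero while remaining consistent.

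**Proposition 3.** *[Entrywise smoothness and exact zeros] Suppose that $c_0\ge1$ and $p/(c_0n^\beta)\to\infty$ as $n\to\infty$. Fix $u_0\in[0,1]$.*

*(i) Weaken (d) to $\max_{j,k}|\sigma_{jk}^{(l)}(u)|\le L$ for all $u$ and $1\le l\le\beta$. Over the resulting class, every estimator satisfies*

$$\sup_PP\big(\|\hat\Sigma(u_0)-\Sigma(u_0)\|\ge c_0/10\big)\ge1/2-o(1).$$

*(ii) Suppose that an estimator satisfies*

$$\sup_{P\in\mathcal P}P\big(\hat\sigma_{jk}(u_0)\ne0\text{ for some }(j,k)\text{ with }\sigma_{jk}(u_0)=0\big)\to0 .$$

*Then there are static Gaussian models in $\mathcal P$ under which $P(\|\hat\Sigma(u_0)-\Sigma(u_0)\|\ge c_0/10)\to1$.*

## 4 The Least Favourable Models

A sparse random graph of degree $d$ approximates the rank-one matrix $(d/p)J$ in the spectral norm, with relative error $O(d^{-1/2})$ (Feige and Ofek, 2005; Le et al., 2017). A covariance path can therefore replace all of its nonzero off-diagonal entries while moving very little. We repeat this replacement so often that no edge lasts long enough to be detected.

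Let $\eta\in(0,1/10]$ be a small constant, and put

$$d=\lceil\lambda_n^{-2}\rceil,\qquad \rho=\eta/\sqrt d,\qquad w=h_n^\beta/9,\qquad T=\lceil1/h_n\rceil .$$

Fix an infinitely differentiable $\varphi\ge0$, supported in $[-1,1]$, with $\sum_{t\in\mathbb Z}\varphi(y-t)=1$ for all $y$. Set $\varphi_t(u)=\varphi(u/h_n-t)$ for $t=0,\dots,T$. On $[0,1]$ these functions sum to one, and at most two are nonzero at any point.

Let $G=(G_0,\dots,G_T)$ consist of independent Erdős–Rényi graphs on $\{1,\dots,p\}$ with edge probability $d/p$. To *trim* a graph is to delete all edges incident to vertices of degree greater than $2d$. Let $A_t$ be the adjacency matrix of $G_t$ after trimming. For $\gamma\in\{-1,1\}^p$ and $\Gamma=\mathrm{diag}(\gamma)$, define

$$\Sigma_{\gamma,G}(u)=w\Big\{I+\rho\sum_{t=0}^T\varphi_t(u)\,\Gamma A_t\Gamma\Big\}. \tag{7}$$

Let $P_{\gamma,G}$ be the law of the sample when $U$ is uniform and $Y\mid U\sim N(0,\Sigma_{\gamma,G}(U))$. If (7) fails to be positive definite for some $u$, use the constant covariance matrix $wI$ instead.

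For typical $G$, the whole path stays within $w/4$ of

$$\Sigma^\circ_\gamma=wI+\theta\,\gamma\gamma^T/p,\qquad \theta=w\rho d\ge\eta\,\epsilon_n/9. \tag{8}$$

An accurate estimator would therefore reveal most of $\gamma$, up to a global sign. We show that the data do not contain this information. As in Cai and Zhou (2012), we test one row at a time and average over its unknown support.

Four constraints determine the parameters:

- Positive definiteness requires $\rho\sqrt d\lesssim1$.
- Sparsity requires $wd\rho^q\lesssim c_0$.
- Smoothness requires $w\rho\sqrt d\lesssim h_n^\beta$.
- An edge remains hidden when $nh_n\rho^2\lesssim\log p$.

Making all four tight gives (5).

**Remark 3.** These paths are almost static. For $\beta=2$, $q=0$ and fixed $c_0$, any two values of a typical path differ by $O\{(\log p/n)^{2/3}\}$ in the spectral norm. This is below even the static rate $(\log p/n)^{1/2}$, yet the movement forces an error of order $(\log p/n)^{1/3}$.

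## 5 Discussion

Under Conditions (a)–(d), adaptive thresholding extends to dynamic covariance models, and it is rate optimal in the regime of Theorem 1. Unlike the static case, the passage to the weighted class changes the exponent of the rate.

Three questions remain. First, our lower bound needs $p\ge n^\nu$ with $\nu>2$, and we have not determined the rate for smaller $p$. Second, our upper bound uses the assumption that each variance changes with $u$ by a bounded factor. Theorem 1 continues to hold without this assumption, but we do not know whether it remains sharp. Third, the optimal bandwidth depends on $\beta$, $q$ and $c_0$, and we have not analysed a data-driven choice.

## Appendix

Lemmas 4–6 are stated under the assumptions of Theorem 1. By (5), $h_n\ge h_n^\beta=c_0\lambda_n^{2-q}\ge\lambda_n^2$, and $d/h_n\le2n/\log p$. Hence $d\to\infty$, and for large $n$,

$$T+1\le2d,\qquad d(T+1)\le n,\qquad nh_n\rho^2\le\eta^2\log p. \tag{9}$$

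We use the following special case of Le et al. (2017, Theorem 2.1). An Erdős–Rényi graph on $p$ vertices with edge probability $d/p$ has the following property with probability at least $1-1/p$. Delete the edges incident to any set of at most $10p/d$ vertices, and let $A$ and $d'$ be the resulting adjacency matrix and maximal degree. Then

$$\|A-(d/p)(J-I)\|\le C(\sqrt d+\sqrt{d'}),$$

where $C$ is an absolute constant.

**Lemma 4.** *Let $\mathcal G$ be the event that, for every $t$, at most $10p/d$ vertices of $G_t$ have degree at least $2d$, and $\|A_t-(d/p)J\|\le C_0\sqrt d$. For a suitable absolute constant $C_0$, we have $P(\mathcal G)\to1$. If $\eta$ is small enough, then for $G\in\mathcal G$ and every $\gamma$, the model (7) belongs to $\mathcal P$ and*

$$\sup_u\|\Sigma_{\gamma,G}(u)-\Sigma_\gamma^\circ\|\le w/4.$$

*Proof.* By Chernoff's inequality, a given vertex has degree at least $2d$ with probability at most $e^{-d/3}$. Markov's inequality, the cited theorem and (9) give

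$$P(\mathcal G^c)\le(T+1)\big(de^{-d/3}+1/p\big)\to0 .$$

Since $\sum_t\varphi_t=1$, we can write $\Sigma_{\gamma,G}(u)=\Sigma^\circ_\gamma+wN(u)$, where

$$N(u)=\rho\sum_t\varphi_t(u)\,\Gamma\{A_t-(d/p)J\}\Gamma .$$

Choose $\eta$ so that $(C_0+2)\eta\le1/4$. On $\mathcal G$, we have $\|N(u)\|\le C_0\eta\le1/4$. This proves the stated approximation and positive definiteness.

For $1\le l\le\beta$,

$$\|\Sigma_{\gamma,G}^{(l)}(u)\|\le 2C_0\eta\,w\,h_n^{-l}\sup_y|\varphi^{(l)}(y)|\le C\eta,$$

so (d) holds for small $\eta$. Each row of $\Sigma_{\gamma,G}(u)/w$ has diagonal entry one and at most $4d$ other nonzero entries, each at most $\rho\le\lambda_n$ in absolute value. Since $d\le2\lambda_n^{-2}$, the left side of (1) is at most

$$w(1+4d\lambda_n^q)\le9w\lambda_n^{q-2}=c_0 .$$

This proves (c). Conditions (a) and (b) hold because $U$ is uniform and each $X_j$ is conditionally standard normal. □

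The next lemma shows that one edge with an unknown endpoint cannot be detected. It requires no upper bound on the eigenvalues. This matters because the correlation matrices in (7) have a diverging top eigenvalue.

**Lemma 5.** *Let $R(u)\succeq I/2$ be continuous in $u$. Fix $t$, a vertex $j$, a set $V\subset\{1,\dots,p\}\setminus\{j\}$ with $|V|\ge p/2$, and signs $\xi_k\in\{-1,1\}$. For $k\in V$, put*

$$\Delta_k(u)=\rho\,\varphi_t(u)\,\xi_k(e_je_k^T+e_ke_j^T).$$

*Let $P_0$ and $P_k$ be the laws of the sample for uniform $U$ and conditionally centred Gaussian $Y$ with covariance $R(U)$ and $R(U)+\Delta_k(U)$, respectively. Then, for an absolute constant $C$,*

$$\mathrm{TV}\Big(\frac1{|V|}\sum_{k\in V}P_k,\ P_0\Big)\le Cp^{-1/2+C\eta^2}.$$

*Proof.* Let $\ell_k$ be the likelihood ratio for one observation. Fix $u$, and write $\Theta=R(u)^{-1}$ and $\kappa=\rho^2\varphi_t(u)^2$. Then $\|\Theta\|\le2$ and $\|\Theta^{1/2}\Delta_k\Theta^{1/2}\|\le1/5$. Gaussian integration gives

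$$E_0(\ell_k\ell_l\mid U=u)=\det(I-\Theta\Delta_k\Theta\Delta_l)^{-1/2}.$$

The matrices $\Delta_k$ have rank at most two. By the identity $\det(I-AB)=\det(I-BA)$, the determinant equals $\det(I_2-\kappa\xi_k\xi_l\,SFSF^T)$, where

$$S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad F=\begin{pmatrix}\Theta_{jj}&\Theta_{jl}\\ \Theta_{kj}&\Theta_{kl}\end{pmatrix}.$$

This is $1-2\kappa a_{kl}+\kappa^2b_{kl}^2$, with

$$a_{kl}=\xi_k\xi_l(\Theta_{jj}\Theta_{kl}+\Theta_{jk}\Theta_{jl}),\qquad b_{kl}=\Theta_{jj}\Theta_{kl}-\Theta_{jk}\Theta_{jl}.$$

The matrices $(a_{kl})$ and $(b_{kl})$, indexed by $V\times V$, have spectral norm at most $8$. Writing $\mathrm{av}$ for the average over $(k,l)\in V\times V$, we obtain

$$|a_{kl}|,|b_{kl}|\le8,\qquad |\mathrm{av}\,a_{kl}|\le\frac8{|V|},\qquad \mathrm{av}(a_{kl}^2+b_{kl}^2)\le\frac{128}{|V|}. \tag{10}$$

Since $\kappa\le1/100$, Taylor's formula gives

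$$\big|E_0(\ell_k\ell_l\mid U=u)-1-\kappa a_{kl}\big|\le C\kappa^2(a_{kl}^2+b_{kl}^2).$$

Put $g_{kl}=n(E_0\ell_k\ell_l-1)$ and $y=nh_n\rho^2$. Integrate the last display over the support of $\varphi_t$, which has length at most $2h_n$. By (10) and the Cauchy–Schwarz inequality,

$$|g_{kl}|\le Cy,\qquad \mathrm{av}\,g_{kl}\le Cy/p,\qquad \mathrm{av}\,g_{kl}^2\le Cy^2/p .$$

The chi-squared divergence of the mixture from $P_0$ is therefore

$$\mathrm{av}\,(1+g_{kl}/n)^n-1\le\mathrm{av}\big(g_{kl}+g_{kl}^2e^{|g_{kl}|}\big)\le Ce^{Cy}/p .$$

The result follows from $y\le\eta^2\log p$ and $2\,\mathrm{TV}\le\sqrt{\chi^2}$. □

**Lemma 6.** *Let $\bar P_\gamma=E_GP_{\gamma,G}$. If $\eta$ is small enough, then $\mathrm{TV}(\bar P_\gamma,\bar P_{\gamma'})\to0$, uniformly over all $\gamma$ and $\gamma'$ that differ in one coordinate.*

*Proof.* Let $j$ be that coordinate. Obtain $G_t'$ from $G_t$ by deleting the edges at $j$, and let $A_t'$ be the adjacency matrix of $G_t'$ after trimming. Call a vertex $k\ne j$ *safe for $t$* if its degree in $G_t'$ is less than $2d$. Let $\mathcal E$ be the event that, for every $t$:

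1. The vertex $j$ has at most $2d$ neighbours in $G_t$, all safe for $t$.
2. At least $3p/4$ vertices are safe for $t$.
3. $A_t'\succeq-C_0\sqrt d\,I$.

The edges at $j$ are independent of $G_t'$. Hence property 1 fails for some $t$ with probability at most $(T+1)(1+d)e^{-d/3}$, which tends to zero.

When property 1 holds, $G_t$ and $G_t'$ have the same vertices of degree greater than $2d$. Consequently, $A_t$ is $A_t'$ plus the adjacency matrix of the star joining $j$ to its neighbours. If $\mathcal G$ also holds, then property 2 holds for large $n$. Property 3 holds as well, because $A_t\succeq-C_0\sqrt d\,I$ and $A_t'$ is a principal submatrix of $A_t$ padded with zeros. Thus $P(\mathcal E)\to1$.

Condition on $\mathcal E$, on all the graphs $G_t'$, and on the degrees of $j$ in all the $G_t$. Properties 2 and 3 depend only on the $G_t'$. The neighbourhoods of $j$ are therefore independent uniform subsets of the safe sets, with the given sizes. Generate them one edge at a time, without replacement for each $t$. By (9), there are $m\le2d(T+1)\le2n$ edges in total.

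For $0\le i\le m$, form (7) from the matrices $A_t'$ and only the first $i$ of these edges. Let $Q_i$ be the resulting law of the sample, averaged over the draws. A star with at most $2d$ edges has spectral norm at most $\sqrt{2d}$. Every intermediate covariance matrix is thus bounded below by

$$w(1-C_0\eta-\sqrt2\,\eta)I\succeq wI/2 .$$

Given the first $i-1$ edges, the next endpoint is uniform on a set of at least $3p/4-2d\ge p/2$ vertices. Apply Lemma 5 to $Y/\sqrt w$, with $\xi_k=\gamma_j\gamma_k$. By convexity of total variation,

$$\mathrm{TV}(Q_{i-1},Q_i)\le Cp^{-1/2+C\eta^2}.$$

The law $Q_m$ is the conditional law of the sample, while $Q_0$ does not depend on $\gamma_j$. Summing over $i$ for both $\gamma$ and $\gamma'$, and removing the conditioning, gives

$$\mathrm{TV}(\bar P_\gamma,\bar P_{\gamma'})\le P(\mathcal E^c)+Cn\,p^{-1/2+C\eta^2}.$$

Since $n\le p^{1/\nu}$, this tends to zero once $C\eta^2<1/2-1/\nu$. □

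**Proof of Theorem 1.** Fix $\eta$ small enough for Lemmas 4 and 6. Draw $\gamma$ uniformly and independently of $G$, and then draw the sample $Z$ from $P_{\gamma,G}$.

The mutual information between a fair bit and an observation is at most $\log2$ times the total variation distance between the two conditional laws. The coordinates of $\gamma$ are independent, so the chain rule and Lemma 6 give

$$\mathcal I(\gamma;Z)\le\sum_{j=1}^p\mathcal I(\gamma_j;Z\mid\gamma_{-j})=o(p). \tag{11}$$

For any two sign vectors,

$$\|\Sigma^\circ_\gamma-\Sigma^\circ_{\gamma'}\|=\theta\{1-(\gamma^T\gamma'/p)^2\}^{1/2}.$$

If both matrices lie within $\theta/4$ of a fixed matrix, then $|\gamma^T\gamma'|\ge\sqrt3\,p/2$. By Hoeffding's inequality, any fixed matrix is therefore within $\theta/4$ of $\Sigma^\circ_\gamma$ with probability at most $2e^{-3p/8}$.

We use Fano's inequality in the following form. If an event has probability at most $\alpha<1$ under the product of the marginal laws of $\gamma$ and $Z$, then its probability under their joint law is at most $\{\mathcal I(\gamma;Z)+\log2\}/\log(1/\alpha)$. With (11), this yields

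$$P\big(\|\hat\Sigma(u_0)-\Sigma^\circ_\gamma\|\le\theta/4\big)\le\frac{o(p)+\log2}{3p/8-\log2}\to0,$$

uniformly over estimators.

Since $\theta/w=\eta\sqrt d\to\infty$, we have $w/4\le\theta/8$ for large $n$. By Lemma 4, with probability tending to one, $G\in\mathcal G$ and

$$\|\hat\Sigma(u_0)-\Sigma_{\gamma,G}(u_0)\|\ge\theta/8\ge\eta\,\epsilon_n/72 .$$

Every model with $G\in\mathcal G$ belongs to $\mathcal P$. The supremum over $\mathcal P$ is at least this averaged probability, which proves the theorem. □

The upper bound uses two lemmas. The first collects standard facts about smoothing.

**Lemma 7.** *Assume (a) and (b). Let $p\ge n\ge2$ and $\log p\le c\,nh$, with $c$ sufficiently small. With probability at least $1-C/p$, the following hold for all $u$, $j$ and $k$.*

*(i) The weights satisfy $\sum_i|W_i(u)|\le C$, vanish when $|U_i-u|>h$, and reproduce polynomials of degree less than $\beta$.*

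*(ii) $\big|\tilde\sigma_{jk}(u)-\sum_iW_i(u)\sigma_{jk}(U_i)\big|\le C_1\big\{\sqrt{\log p/(nh)}+h^\beta\big\}\tau_j\tau_k$.*

*(iii) $1/2\le\hat\tau_j^2/\tau_j^2\le2$.*

*Proof.* There are at most $p$ bins. For a bin with left endpoint $a$, let $z(v)$ have coordinates $\{(v-a)/h\}^l$, $0\le l<\beta$, when $v$ is in the bin. Set $z(v)=0$ otherwise. For $u$ in this bin,

$$W_i(u)=\frac{z(u)^T\Lambda^{-1}z(U_i)}{nh},\qquad \Lambda=\frac1{nh}\sum_iz(U_i)z(U_i)^T .$$

By (a), $E\Lambda$ dominates $1/K$ times the Gram matrix of the monomials on $[0,1]$. Bernstein's inequality shows that, with probability at least $1-Cp^{-2}$, we have $\|\Lambda^{-1}\|\le C$ and the bin contains at most $2Knh$ points. A union bound over the bins proves (i).

Condition on such a design. Let $\zeta_i$ be either $X_{ij}$ or $X_{ij}X_{ik}$, centred at its conditional mean. By (b), these variables are independent across $i$ and uniformly sub-exponential. Bernstein's inequality bounds each coordinate of $(nh)^{-1}\sum_iz(U_i)\zeta_i$ by $C\sqrt{\log p/(nh)}$, except with probability $2p^{-5}$. A union bound over bins, coordinates and $(j,k)$ gives

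$$\sup_u\Big|\sum_iW_i(u)\zeta_i\Big|\le C\sqrt{\log p/(nh)}$$

for all these choices at once.

The weights sum to one, so

$$\frac{\tilde\sigma_{jk}(u)}{\tau_j\tau_k}=\sum_iW_i(u)X_{ij}X_{ik}-\Big\{\sum_iW_i(u)X_{ij}\Big\}\Big\{\sum_iW_i(u)X_{ik}\Big\}.$$

Also, $E(X_jX_k\mid U=v)=\sigma_{jk}(v)/(\tau_j\tau_k)+\mu_j(v)\mu_k(v)$. By (i), (b) and Taylor's formula, smoothing reproduces $\mu_j$ and $\mu_j\mu_k$ with error at most $Ch^\beta$. This proves (ii).

Finally, (iii) follows from Bernstein's inequality for the sample means of $X_j$ and $X_j^2$, and a union bound over $j$. □

The second lemma is deterministic. It controls the squared biases collectively, after division by the scales.

**Lemma 8.** *Let $B=\sum_i\alpha_iS_i$ be a finite real linear combination of positive semidefinite matrices with $(S_i)_{jj}\le K\tau_j^2$ for all $i$ and $j$. Then*

$$\Big\|\Big(\frac{B_{jk}^2}{\tau_j\tau_k}\Big)_{j,k}\Big\|\le K\Big(\sum_i|\alpha_i|\Big)\|B\| .$$

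*Proof.* Schur's (1911) inequality states that $\|Q\circ B\|\le\|B\|\max_jQ_{jj}$ whenever $Q\succeq0$. To verify it, write $Q=\sum_lv_lv_l^T$. For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality gives

$$|x^T(Q\circ B)y|\le\|B\|\sum_l\|x\circ v_l\|_2\|y\circ v_l\|_2\le\|B\|\max_jQ_{jj}.$$

With $D=\mathrm{diag}(\tau_1,\dots,\tau_p)$, the matrix in the lemma equals $\sum_i\alpha_i(D^{-1}S_iD^{-1})\circ B$. Apply Schur's inequality to each term. □

**Proof of Theorem 2.** We first show that, if $z=\sigma+b+e$ with $|e|\le t/2$, then

$$|s_t(z)-\sigma|\le7\min(|\sigma|,t)+28\,b^2/t. \tag{12}$$

The left side is always at most $3t/2+|b|$. There are three cases.

- If $|b|\ge t/4$, this is at most $7|b|\le28b^2/t$.
- If $|b|<t/4$ and $|\sigma|>t/4$, it is at most $7t/4\le7\min(|\sigma|,t)$.
- If $|b|<t/4$ and $|\sigma|\le t/4$, then $|z|\le t$. Hence $s_t(z)=0$ and the error is $|\sigma|$.

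Now work on the event of Lemma 7, take $M=4C_1$, and fix $u$. Define the bias matrix

$$B=\sum_iW_i(u)\Sigma(U_i)-\Sigma(u).$$

By Lemma 7(i), Condition (d) and Taylor's formula, $\|B\|\le CLh^\beta$. By Lemma 7(ii) and (iii),

$$\tfrac12\lambda\tau_j\tau_k\le t_{jk}\le2\lambda\tau_j\tau_k,\qquad |\tilde\sigma_{jk}(u)-\sigma_{jk}(u)-B_{jk}|\le t_{jk}/2 .$$

Apply (12) and the inequality $\min(|\sigma|,t)\le|\sigma|^qt^{1-q}$. The absolute error in entry $(j,k)$ is at most

$$14\lambda^{1-q}(\tau_j\tau_k)^{1-q}|\sigma_{jk}(u)|^q+\frac{56}{\lambda}\cdot\frac{B_{jk}^2}{\tau_j\tau_k}. \tag{13}$$

The spectral norm of a matrix is at most that of any nonnegative matrix which dominates it entrywise in absolute value. It therefore suffices to bound the two matrices in (13).

Condition (b) gives $\tau_j^2/K\le\sigma_{jj}(v)\le K\tau_j^2$ for all $v$. By (c), the first matrix in (13) has row sums at most $14Kc_0\lambda^{1-q}$. It is symmetric, so the same bound holds for its spectral norm. By Lemma 8, the second matrix has spectral norm at most

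$$\frac{56K}{\lambda}\Big(1+\sum_i|W_i(u)|\Big)\|B\|\le \frac{CLh^\beta}{\lambda}.$$

These bounds do not depend on $u$, which proves (6).

For the final assertion, $h_n/2\le h\le h_n$. By (5), $\sqrt{\log p/(nh)}\le\sqrt2\lambda_n\to0$ and $h^\beta\le\lambda_n$. Thus the hypotheses hold for large $n$ with $\lambda=3M\lambda_n$, and both terms of (6) are $O(\epsilon_n)$. □

**Proof of Proposition 3.** Put

$$a=\frac{c_0}{3p},\qquad C_\varphi=\max_{1\le l\le\beta}\sup_y|\varphi^{(l)}(y)|,\qquad b=(C_\varphi a/L)^{1/\beta}.$$

The hypothesis gives $nb\to0$. Let $H$ be either $J-I$ or the adjacency matrix of a matching, and define

$$\Sigma_0=a(2I+J),\qquad \Sigma_H(u)=\Sigma_0-a\,\varphi\{(u-u_0)/b\}H .$$

These matrices are positive definite. All their variances equal $c_0/p$, so they satisfy (1). The first $\beta$ derivatives of $\Sigma_H$ are bounded by $L$ entrywise, and also in the spectral norm when $H$ is a matching. Since $\varphi(0)=1$, the matrix $\Sigma_H(u_0)$ vanishes on the edges of $H$.

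Let $P_0$ and $P_H$ be the corresponding sample laws, with uniform $U$ and conditionally centred Gaussian $Y$. They can be coupled to agree unless some $U_i$ lies within $b$ of $u_0$. Hence $\mathrm{TV}(P_0,P_H)\le2nb\to0$.

For (i), take $H=J-I$. Then $\|\Sigma_H(u_0)-\Sigma_0\|=a(p-1)\ge c_0/5$. Under $P_0$ and $P_H$, the two probabilities of an error of at least $c_0/10$ therefore sum to at least $1-o(1)$.

For (ii), let $\hat S$ be the graph of the nonzero off-diagonal entries of $\hat\Sigma(u_0)$. Let $H$ be a uniformly random maximum matching of the complete graph, and put $m=\lfloor p/8\rfloor$. A given edge belongs to $H$ with probability at least $1/p$. Two given disjoint edges both belong to $H$ with probability at most $(p-3)^{-2}$. By Bonferroni's inequality, $H$ meets any fixed set of $m$ disjoint edges with probability at least $1/10$ for large $p$. The assumption on the estimator then gives

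$$o(1)=E_HP_H(\hat S\cap H\ne\emptyset)\ge\tfrac1{10}P_0(\hat S\text{ contains }m\text{ disjoint edges})-2nb .$$

Thus, with $P_0$-probability tending to one, a maximal matching of $\hat S$ covers fewer than $p/4$ vertices. The estimator is diagonal on the set $V$ of remaining vertices, and $|V|\ge3p/4$.

Let $F$ be the submatrix of $\hat\Sigma(u_0)-\Sigma_0$ indexed by $V\times V$. All its off-diagonal entries equal $-a$. Therefore

$$a(|V|-1)=\frac{\mathrm{tr}F-\mathbf 1^TF\mathbf 1}{|V|}\le2\|F\| .$$

For large $p$, this gives $\|\hat\Sigma(u_0)-\Sigma_0\|\ge a(3p/4-1)/2\ge c_0/10$. □
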